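# A Five-Inequality Proof of the Quadratic Speedup for Quantum Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vasconcelos, Vlatakis-Gkaragkounis, Mertikopoulos, Piliouras and Jordan showed that Optimistic Matrix Mirror Prox (OMMP) finds an $\epsilon$-Nash equilibrium of a quantum zero-sum game in $\mathcal O_d(1/\epsilon)$ iterations. With the von Neumann entropy and $d$ qubits per player, the count is $\mathcal O(d/\epsilon)$. We give a simpler proof for the same algorithm, the same regularizers and the same range of step sizes. Earlier proofs in this generality need a separate stability estimate for the proximal map, and we remove that step. Five instances of two elementary inequalities are added, and their sum telescopes exactly. The paper is self-contained, including the one entropy inequality that it uses.

## 1 Introduction

### 1.1 Motivation

In a quantum zero-sum game, two players send unentangled states to a referee, who measures them jointly and transfers a payoff from one player to the other. Jain and Watrous [1] approximated the equilibria of these games in $\mathcal O(d/\epsilon^2)$ iterations. Vasconcelos et al. [2] reduced this to $\mathcal O(d/\epsilon)$ while keeping one gradient call per iteration. Their analysis passes through variational inequalities, Pauli expansions, Fenchel conjugates, Danskin's theorem and the duality between strong convexity and smoothness. Our purpose is to show that the result needs none of these.

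### 1.2 Prior Work

OMMP is the matrix form of Popov's method [3], a single-call relative of Nemirovski's mirror-prox [4]. Let $\mu$ be the strong convexity modulus of the regularizer and $\gamma$ the Lipschitz constant of the feedback. The algorithm of [2] uses the step size $\eta=\mu/(2\gamma)$. The short analyses known to us fall into three groups.

**Smaller steps.** The regret bound of Rakhlin and Sridharan [5, Lemma 1], followed by the triangle inequality, leaves a remainder proportional to
$$\sum_t\Big[\tfrac{\eta\gamma}{\mu}(a_t+b_{t-1})\,b_t-\tfrac12(a_t^2+b_t^2)\Big],$$
where $a_t$ and $b_t$ are distances between iterates and $b_0=0$. This quadratic form is nonpositive at all horizons only if $\eta\gamma/\mu\le\sqrt2-1$. That argument therefore stops short of the step size of OMMP.

**Full step, with a stability estimate.** To reach $\mu/(2\gamma)$, one also proves that the proximal map is Lipschitz. The remainder is then converted to squared dual norms of gradient differences, and from there back to distances. This is the route of [2], which follows Ene and Nguyen [6]. It is also the route of Chakraborty and Nedić [7], who take the estimate from [4].

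**Special geometry.** For the Shannon entropy on simplices, Zou [8, Lemma 2.1] gives a short energy argument. It uses Pinsker's inequality, a Hessian bound for the log-partition function, and an exact identity for exponential weights. This is the closest work to ours: in that setting, our potential is the one used in [8]. There are also short analyses of optimistic methods with a single proximal step [9, 10]. Those methods follow the same recursion as OMMP for the entropy, but not for the Frobenius regularizer.

This leaves the following question.

> **Can OMMP be analyzed at its full step size, for every regularizer, without a stability or smoothness estimate?**

### 1.3 Our Contributions and Methodology

We show that it can. The notation below is defined in Sections 2 and 3. For the entropic instance, Optimistic Matrix Multiplicative Weights Update (OMMWU), we recover the speedup of [2] with an explicit constant.

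**Corollary 1 (OMMWU Iteration Complexity).** *With at most $d$ qubits per player and $\eta=1/2$, the average iterate of OMMWU is an $\epsilon$-Nash equilibrium after $\lceil 3d/\epsilon\rceil$ iterations.*

This follows from the main theorem of [2], which we prove in quantitative form.

**Theorem 1 (Main Result).** *Let $h$ be a $\mu$-strongly convex regularizer, let $0<\eta\le\mu/(2\gamma)$, and put $R_h=\sup_{Z\in\mathcal C}D(Z\|\Psi_0)$. For every $T\ge1$, the average $\overline\Psi_T=\frac1T\sum_{t=1}^T\Psi_t$ of the OMMP iterates has duality gap*
$$\mathcal{DG}(\overline\Psi_T)\le\frac{R_h}{\eta T}.$$
*In particular, with $\eta=\mu/(2\gamma)$, OMMP reaches an $\epsilon$-Nash equilibrium in $\lceil 2\gamma R_h/(\mu\epsilon)\rceil=\mathcal O_d(1/\epsilon)$ steps.*

**Methodology.** We use two inequalities. The first is the standard optimality inequality for a proximal step, due to Chen and Teboulle [11]. The second bounds the payoff interaction of two displacements by two Bregman divergences. It is a four-point variant of the relative Lipschitz condition of Cohen, Sidford and Tian [12], who used a three-point condition to streamline two-call mirror-prox. Our contribution is the way these inequalities are combined in Section 4.2, which we have not seen elsewhere. The combination contains no norms and leaves no remainder to estimate.

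**Proof Insights.** The optimality of the momentum step is usually tested against the comparator, and the result is added to one copy of the optimality inequality for the state step. We also test the momentum step against the state just played. This pays for a *second* copy of the state inequality. The prediction error splits into two pieces, and each copy absorbs one of them.

### 1.4 Paper Organization

Section 2 fixes the setting, and Section 3 recalls the algorithm. Section 4 proves Theorem 1 and derives the dependence on the dimension. Section 5 comments on the scope of the argument. Appendix A proves the known facts about entropy that Corollary 1 requires.

## 2 Preliminaries

### 2.1 Quantum Zero-Sum Games

Alice chooses an $n$-qubit density matrix $\alpha$ and Bob an $m$-qubit density matrix $\beta$, where $n,m\le d$. The joint states $\Psi=(\alpha,\beta)$ form a compact convex set $\mathcal C$. Alice maximizes, and Bob minimizes,
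$$u(\alpha,\beta)=\operatorname{Tr}[U(\alpha\otimes\beta)],$$
where $U\neq0$ is the Hermitian payoff observable. The same formula defines $u$ on all pairs of Hermitian matrices. We give such pairs the inner product $\langle(A,B),(A',B')\rangle=\operatorname{Tr}[AA']+\operatorname{Tr}[BB']$.

The players' feedback is the pair of payoff gradients
$$\mathcal F(\alpha,\beta)=\big(\operatorname{Tr}_{\mathcal B}[U(I\otimes\beta)],\;-\operatorname{Tr}_{\mathcal A}[U(\alpha\otimes I)]\big).$$
For $X=(A,B)$ and $X'=(A',B')$, define the real bilinear form
$$g(X,X'):=\langle\mathcal F(X),X'\rangle=u(A',B)-u(A,B').\tag{1}$$
In particular, $g(X,X)=0$.

### 2.2 Quantum Nash Equilibria

As in [1, 2], a joint state is an *$\epsilon$-Nash equilibrium* if neither player can gain more than $\epsilon\|U\|_\infty$ by deviating, where $\|\cdot\|_\infty$ is the operator norm. Rescaling $U$, and rescaling the step size inversely, changes neither this notion nor the iterates below. We therefore take $\|U\|_\infty=1$.

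The two players' best gains from deviating at $\Psi=(\alpha,\beta)$ are nonnegative. Their sum is the *duality gap*
$$\mathcal{DG}(\Psi)=\max_{\alpha'}u(\alpha',\beta)-\min_{\beta'}u(\alpha,\beta')=\max_{Z\in\mathcal C}g(\Psi,Z).\tag{2}$$
Hence $\Psi$ is an $\epsilon$-Nash equilibrium whenever $\mathcal{DG}(\Psi)\le\epsilon$.

### 2.3 Bregman Divergence & Proximal Steps

A *regularizer* is a bounded, lower semicontinuous, convex function $h:\mathcal C\to\mathbb R$. Let $\mathcal C^\circ$ be the set of points $Q$ at which $h$ is differentiable, in the sense that its one-sided derivative toward each $Z\in\mathcal C$ is $\langle\nabla h(Q),Z-Q\rangle$. For $Q\in\mathcal C^\circ$, the *Bregman divergence* and the *proximal map* are
$$D(Z\|Q)=h(Z)-h(Q)-\langle\nabla h(Q),Z-Q\rangle,$$
$$\operatorname{Prox}(Q,Y)=\arg\max_{Z\in\mathcal C}\big\{\langle Y,Z\rangle-D(Z\|Q)\big\}.$$
As in the analysis of [2], $h$ is assumed differentiable at the initial point and at the outputs of the proximal map. This is automatic for the Frobenius regularizer, and Lemma 3 verifies it for the entropy.

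Fix any norm $\|\cdot\|$ on pairs of Hermitian matrices. The constants $\mu,\gamma>0$ in Theorem 1 are any that satisfy
$$D(Z\|Q)\ge\frac\mu2\|Z-Q\|^2,\qquad |g(X,X')|\le\gamma\,\|X\|\,\|X'\|\tag{3}$$
for all $Z\in\mathcal C$, all $Q\in\mathcal C^\circ$, and all differences $X,X'$ of joint states. The first condition is $\mu$-strong convexity. The second holds for some $\gamma$ because $g$ is bilinear on a finite-dimensional space. It holds in particular for the constant used in [2], a Lipschitz constant of $\mathcal F$ from $\|\cdot\|$ to its dual norm.

**Lemma 1 (Proximal Step [11]).** *If $P=\operatorname{Prox}(Q,Y)$, then for all $Z\in\mathcal C$,*
$$\langle Y,Z-P\rangle\le D(Z\|Q)-D(Z\|P)-D(P\|Q).$$

*Proof.* The objective $f(Z)=\langle Y,Z\rangle-D(Z\|Q)$ is an affine function minus $h$. Therefore
$$f(Z)-f(P)+D(Z\|P)=\langle\nabla f(P),Z-P\rangle.$$
The right side is at most $0$ because $P$ maximizes $f$ on the convex set $\mathcal C$. Rearranging gives the claim. $\square$

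## 3 Algorithms for Quantum Zero-Sum Games

OMMP [2] maintains a played state $\Psi_t$ and a momentum state $\Phi_t$. It starts from $\Psi_0=\Phi_0=(I/2^n,I/2^m)$, and for $t\ge1$ it sets
$$\Psi_t=\operatorname{Prox}\big(\Phi_{t-1},\,\eta\mathcal F(\Psi_{t-1})\big),\qquad \Phi_t=\operatorname{Prox}\big(\Phi_{t-1},\,\eta\mathcal F(\Psi_t)\big).\tag{4}$$
We call these the *state step* and the *momentum step*. The signs are those of the OMMWU pseudocode in [2], in which each player ascends their own payoff. When $h$ is a sum of one term per player, each step splits into one update per player.

Two instances are singled out in [2]:

- **OMMWU** uses $h(\alpha,\beta)=\operatorname{Tr}[\alpha\log\alpha]+\operatorname{Tr}[\beta\log\beta]$, with natural logarithms.
- **Optimistic Matrix Extra-Gradient (OMEG)** uses $h(\alpha,\beta)=\frac12\|\alpha\|_F^2+\frac12\|\beta\|_F^2$.

## 4 Convergence Analysis

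### 4.1 The Coupling Inequality

The norm and the restriction on the step size enter the proof only through the next lemma.

**Lemma 2 (Coupling).** *If $0<\eta\le\mu/(2\gamma)$, then for all $P,P'\in\mathcal C$ and $Q,Q'\in\mathcal C^\circ$,*
$$2\eta\,|g(P-Q,\,P'-Q')|\le D(P\|Q)+D(P'\|Q').$$

*Proof.* Put $a=\|P-Q\|$ and $b=\|P'-Q'\|$. By (3), the left side is at most $\mu ab$ and the right side is at least $\frac\mu2(a^2+b^2)$. $\square$

### 4.2 Average-Iterate Error Upper Bound

*Proof of Theorem 1.* Fix $Z\in\mathcal C$ and $t\ge1$. Write $\Psi,\Phi$ for $\Psi_t,\Phi_t$, and write $\Psi',\Phi'$ for $\Psi_{t-1},\Phi_{t-1}$. Then
$$
\begin{aligned}
\eta\,g(\Psi,\;Z-\Phi)&\le D(Z\|\Phi')-D(Z\|\Phi)-D(\Phi\|\Phi'),\\
\eta\,g(\Psi,\;\Psi-\Phi)&\le D(\Psi\|\Phi')-D(\Psi\|\Phi)-D(\Phi\|\Phi'),\\
2\eta\,g(\Psi',\;\Phi-\Psi)&\le 2D(\Phi\|\Phi')-2D(\Phi\|\Psi)-2D(\Psi\|\Phi'),\\
2\eta\,g(\Phi'-\Psi',\;\Phi-\Psi)&\le D(\Psi'\|\Phi')+D(\Phi\|\Psi),\\
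2\eta\,g(\Psi-\Phi',\;\Phi-\Psi)&\le D(\Psi\|\Phi')+D(\Phi\|\Psi).
\end{aligned}
$$
The first two lines are Lemma 1 for the momentum step, tested at $Z$ and at $\Psi$. The third is twice Lemma 1 for the state step, tested at $\Phi$. The last two are Lemma 2.

Add the five lines. On the left, the last three sum to $2\eta\,g(\Psi,\Phi-\Psi)$, so the total is $\eta\,g(\Psi,Z-\Psi)=\eta\,g(\Psi,Z)$. On the right, all copies of $D(\Phi\|\Phi')$, $D(\Psi\|\Phi')$ and $D(\Phi\|\Psi)$ cancel. What remains is
$$\eta\,g(\Psi_t,Z)\le E_{t-1}-E_t,\qquad\text{where}\quad E_t:=D(Z\|\Phi_t)+D(\Psi_t\|\Phi_t)\ge0.\tag{5}$$
Summing over $t=1,\dots,T$ and using $\Phi_0=\Psi_0$ gives
$$\eta T\,g(\overline\Psi_T,Z)\le E_0=D(Z\|\Psi_0)\le R_h.$$
Maximizing over $Z$ and applying (2) proves the bound. Finally, $R_h$ is finite because $h$ is bounded, and it does not depend on $T$ or $\epsilon$. $\square$

**Remark.** The analysis in [2] averages $\Psi_1,\dots,\Psi_T$, as we do, while its pseudocode averages $\Psi_0,\dots,\Psi_{T-1}$. Since $g(\Psi_0,Z)\le2$, summing (5) up to $T-1$ bounds the gap of that output by $(2+R_h/\eta)/T$. All the stated rates therefore hold for both outputs.

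### 4.3 Regularizer-Induced Dimensionality Dependence

It remains to evaluate $\mu$, $\gamma$ and $R_h$ for the two regularizers. Write $\|\cdot\|_1$ for the trace norm. Hölder's inequality gives $|u(A,B)|\le\|A\otimes B\|_1=\|A\|_1\|B\|_1$. By (1) and Cauchy–Schwarz,
$$|g(X,X')|\le\|X\|_{1,2}\,\|X'\|_{1,2},\qquad\text{where}\quad\|(A,B)\|_{1,2}^2:=\|A\|_1^2+\|B\|_1^2.\tag{6}$$

The function $\operatorname{Tr}[\sigma\log\sigma]$ has gradient $I+\log\sigma$ at positive definite $\sigma$. Its Bregman divergence on states is thus the relative entropy $S(\rho\|\sigma)=\operatorname{Tr}[\rho(\log\rho-\log\sigma)]$. The following two known facts are proved in Appendix A.

**Lemma 3 (Von Neumann Entropy).** *Let $\sigma$ be a positive definite density matrix.*

1. *Every density matrix $\rho$ satisfies $S(\rho\|\sigma)\ge\frac12\|\rho-\sigma\|_1^2$.*
2. *For Hermitian $Y$, the unique density matrix maximizing $\operatorname{Tr}[Y\rho]-S(\rho\|\sigma)$ is the positive definite matrix $\Lambda(\log\sigma+Y)$, where $\Lambda(H)=e^H/\operatorname{Tr}e^H$.*

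*Proof of Corollary 1.* By part 2, the steps (4) are the exponential updates of [2], and all iterates are positive definite. In the norm $\|\cdot\|_{1,2}$, part 1 gives $\mu=1$ and (6) gives $\gamma=1$. Moreover,
$$S(\alpha\|I/2^n)=n\log2+\operatorname{Tr}[\alpha\log\alpha]\le n\log2,$$
and likewise for Bob, so $R_h\le(n+m)\log2$. With $\eta=1/2$, Theorem 1 gives
$$\mathcal{DG}(\overline\Psi_T)\le\frac{2(n+m)\log2}{T}\le\frac{3d}{T}.\qquad\square$$

**Corollary 2 (OMEG Iteration Complexity).** *With at most $d$ qubits per player and $\eta=2^{-d-1}$, the average iterate of OMEG is an $\epsilon$-Nash equilibrium after $\lceil2^{d+1}/\epsilon\rceil$ iterations.*

*Proof.* Here $D(Z\|Q)=\frac12\|Z-Q\|_F^2$, so $\mu=1$ in the Frobenius norm. Since $\|X\|_{1,2}\le2^{d/2}\|X\|_F$, (6) gives $\gamma=2^d$. Also $\|\alpha-I/2^n\|_F^2=\operatorname{Tr}[\alpha^2]-2^{-n}\le1$, and likewise for Bob, so $R_h\le1$. Apply Theorem 1. $\square$

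## 5 Discussion

We have reproved the guarantees of [2] without changing the algorithm or shrinking its step size. Three comments concern the scope of the argument.

1. **No norm is needed.** Section 4.2 uses the conclusion of Lemma 2 but never (3) itself. The bound $R_h/(\eta T)$ therefore holds whenever the coupling inequality does, however that inequality is established.
2. **Radius in place of diameter.** The bound involves $R_h$, whereas the algorithm in [2] is parameterized by the Bregman diameter $\sup_{Z,Q}D(Z\|Q)$. The radius is never larger. It is also finite for the entropy, whose diameter is infinite.
3. **Tightness.** For the average that includes $\Psi_0$, Su, Vlatakis-Gkaragkounis and Xiong [13, Theorem 3.2] give a game with one qubit per player in which the gap is at least $1/T$. The dependence on $T$ in the remark of Section 4.2 is thus optimal.

## A Properties of the von Neumann Entropy

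Part 1 of Lemma 3 is the quantum Pinsker inequality [14]. It is quoted in [2] as the strong convexity of the entropy. We include a proof so that Corollary 1 rests on no outside result. It is the classical argument by Taylor's formula and Cauchy–Schwarz, carried out with the eigenbasis weights of Nussbaum and Szkoła [15]. Schmitt [16, Section 5] transfers the same classical argument by a different device.

*Proof of Lemma 3, part 1.* Write $\rho=\sum_ip_i|a_i\rangle\langle a_i|$ and $\sigma=\sum_jq_j|b_j\rangle\langle b_j|$ in orthonormal eigenbases. Let $W$ be the sign of $\rho-\sigma$, with $\operatorname{sign}(0)=1$, so that $W$ is unitary. Put $c_{ij}=\langle a_i|b_j\rangle$ and $w_{ij}=\langle b_j|W|a_i\rangle$. The arrays $|c_{ij}|^2$ and $|w_{ij}|^2$ are both doubly stochastic, and
$$\|\rho-\sigma\|_1=\operatorname{Tr}[(\rho-\sigma)W]=\sum_{i,j}(p_i-q_j)\,c_{ij}w_{ij}.$$
For $0\le s<1$, the weights $r_{ij}(s)=sp_i+(1-s)q_j$ are positive and satisfy $\sum_{i,j}r_{ij}(s)|w_{ij}|^2=1$. Cauchy–Schwarz therefore gives
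$$\|\rho-\sigma\|_1^2\le\sum_{i,j}|c_{ij}|^2\,\frac{(p_i-q_j)^2}{r_{ij}(s)}.$$
Multiply by $1-s$ and integrate over $[0,1)$. By Taylor's formula for $x\log x$ with integral remainder, which also holds at $p_i=0$,
$$\tfrac12\|\rho-\sigma\|_1^2\le\sum_{i,j}|c_{ij}|^2\Big(p_i\log\frac{p_i}{q_j}-p_i+q_j\Big)=S(\rho\|\sigma).\qquad\square$$

*Proof of Lemma 3, part 2.* Let $\pi=\Lambda(\log\sigma+Y)$. Then $\log\pi=\log\sigma+Y-cI$ for a scalar $c$, so every density matrix $\rho$ satisfies
$$\operatorname{Tr}[Y\rho]-S(\rho\|\sigma)=c-S(\rho\|\pi).$$
By part 1, this is maximized exactly at $\rho=\pi$. $\square$
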